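# How Short Can Interaction Field Lines Be? Minimax Bounds for Forward-Only Fields with Minibatch Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) leaves two choices to the designer: the field of a quark–antiquark pair, and the plan that pairs the samples. We optimize both, over all forward-only pair fields and all rules for pairing a batch of size $B$. The objective is the mean distance that a sample travels, in the worst case over distributions on the unit ball of $\mathbb R^D$ whose $W_1$ distance is at most $\delta\le1$. For $D\ge3$ and $\log B\le 2^D$, the optimum is, up to universal constants,
$$\delta+\sqrt D\,\delta\,\log\Big(1+\frac{B^{-1/D}}{\sqrt D\,\delta}\Big).$$
As $D\to\infty$ we also find two exact constants. If $\sqrt D\delta\ll B^{-1/D}$, the constant in front of the logarithm is $\sqrt{2/\pi}$, attained by a string with Coulomb ends. If $D^{-1/2}\ll\delta\ll1$ and $\log B=o(D)$, the optimum tends to $\sqrt2$, although the optimal transport cost tends to zero. In this regime no forward-only field and no pairing rule improves, in the worst case, on straight strings between randomly paired samples.

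## 1 Introduction

Field-based generative models transfer data along the lines of a vector field in an extended space. Electrostatic Field Matching (Kolesov et al., 2025, EFM) uses the Coulomb field of a capacitor. Interaction Field Matching (Manukhov et al., 2026, IFM) admits any pair field that conserves flux, and superposes such fields according to a transport plan.

Manukhov et al. use this freedom to obtain straighter lines, choosing a string-like field that can be combined with minibatch optimal transport (OT). They leave open the search for a better realization. There is reason to hope for a large gain, because pair fields can cancel. The lines of a superposition may be much shorter than the lines of every pair in it.

This paper determines how large that gain can be in the worst case. For forward-only fields and data in the unit ball, the **main contributions** are:

1. **Theory.** We prove a lower bound on the mean path length that holds for every pair field and every minibatch plan (§3.3). It is sharp up to universal constants when $D\ge3$ and $\log B\le2^D$, and has the exact constant in two high-dimensional regimes. No symmetry or smoothness of the field is assumed.
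2. **Construction.** We give schemes that attain the bound (§3.4, §3.5). Straight strings with minibatch OT have the optimal order when $\delta\ge B^{-1/D}/\sqrt D$. Below this threshold we use a string with Coulomb ends, of width tuned to $\delta$, and OT between smoothed batches.

Two examples are given in §4.

## 2 Background and Related Works

We recall IFM (§2.1), review the closest results (§2.2), and explain why they do not settle the question (§2.3).

### 2.1 Interaction Field Matching

Distributions $P$ and $Q$ on $\mathbb R^D$ are placed on the plates $z=0$ and $z=L$ of $\mathbb R^{D+1}$. A quark at $(a,0)$ and an antiquark at $(b,L)$ create a field $\mathbf E_{a,b}$ of unit flux. A plan $\pi$ with marginals $P,Q$ defines the total field
$$\mathbf E_\pi=\int \mathbf E_{a,b}\,d\pi(a,b),\tag{1}$$
whose lines carry $P$ to $Q$.

The realization of Manukhov et al. is a **Gaussian string**. Its lines are the curves $a+\frac zL(b-a)+\sigma(z)\xi$, with $\xi$ standard Gaussian and $\sigma(0)=\sigma(L)=0$. We call the limit $\sigma\equiv0$ the **thin string**.

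Shlenskii et al. (2026) show that forward-only IFM is equivalent to conditional flow matching. Our bounds therefore also concern the choice of a conditional probability path.

### 2.2 Known bounds

**Straightness.** Shaul et al. (2023) minimize kinetic energy among Gaussian paths. Tsimpos et al. (2026) prove that independent endpoints cannot give an exactly straight Lipschitz flow between certain multimodal distributions.

**Minibatch plans.** Pooladian et al. (2023) and Tong et al. (2023) brought minibatch OT into flow matching. Boïté et al. (2026) study the expected batch plan and its bias. The scale $B^{-1/D}$ of empirical transport goes back to Dudley (1969). Matityahu and Fattal (2024) argue that minibatch OT with straight paths needs exponentially large batches.

**Linear routing.** A flow that depends linearly on $P-Q$ is an oblivious routing. Random partitions give upper bounds with one term per scale (Charikar, 2002; Indyk and Thaper, 2003), and a factor $\sqrt D$ per scale in Euclidean space (Charikar et al., 1998). Logarithmic lower bounds on grids go back to Bartal and Leonardi (1999).

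For embeddings of $W_1$ into $L_1$, Naor and Schechtman (2007) reduce the problem to linear maps. Gartland and Ostrovskii (2026) and Gartland et al. (2026) obtain the lower bound $\Omega(D\log m)$ on the grid graph $\{1,\dots,m\}^D$.

### 2.3 Limitations of the known bounds

**1. Cancellation.** The cost of a plan does not bound the path length from below, since the fields in (1) can cancel (§4).

**2. Nonlinearity.** With a minibatch plan, (1) is a polynomial of degree up to $2B$ in $(P,Q)$. Bounds for linear maps constrain its derivative, but do not say at which distances $\delta$ the derivative matters.

**3. Dimension.** For image data and practical batches, $B^{-1/D}$ is close to $1$. A rate with unspecified dimension-dependent constants then says little.

## 3 The Shortest Interaction Field Lines

We give the intuition in §3.1, define the admissible schemes in §3.2, and state the main theorems in §3.3. The field and the plan that attain the bounds are described in §3.4 and §3.5. Proofs are in Appendices A and B.

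### 3.1 Motivation: dipoles that the batch does not see

Let the data consist of many more than $B$ dipoles, each a quark and an antiquark at distance $\delta$. Neighbouring dipoles can be about $B^{-1/D}$ apart. A batch that contains a quark usually misses its partner, so the flux of that quark must leave the neighbourhood. Other batches bring flux in to the antiquark.

The total field is small only if these two flows cancel. Each, however, is chosen without knowledge of the other's source. Isoperimetry forces a fraction of order $\min(1,\sqrt D\delta/t)$ of the flux to survive at distance $t$. Integrating up to $t=B^{-1/D}$ gives the logarithmic term in the abstract.

### 3.2 Admissible fields and plans

Write $\mathbb B$ for the closed unit ball of $\mathbb R^D$, $[a]$ for the unit mass at $a$, and $\|\cdot\|$ for the total variation ($L^1$) norm.

**1. Forward-only pair field.** This is a measurable family $\mathbf E_{a,b}=(\mathbf j_{a,b},\rho_{a,b})$, $a,b\in\mathbb B$, of measures on $\mathbb R^D\times(0,L)$. The vertical part is $\rho=\rho_z\,dz$, where $\rho_z$ is a weakly continuous curve of probability measures from $[a]$ to $[b]$. The horizontal part has the form $\mathbf j=v\rho$ and satisfies
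$$\partial_z\rho+\operatorname{div}_x\mathbf j=0,\qquad \sup_{a,b}\|\mathbf j_{a,b}\|<\infty .$$

**2. Batch rule.** Draw $B$ points from $P$ and $B$ points from $Q$, all independently, with empirical measures $\hat P,\hat Q$. A batch rule is any measurable choice of a coupling $\hat\pi$ of $\hat P$ and $\hat Q$. The plan in (1) is $\pi=\mathbb E\hat\pi$. The independent plan, minibatch OT and minibatch Sinkhorn are examples.

A **scheme** is a pair field together with a batch rule. It may depend on $D,B,\delta$, but not on $P,Q$.

**3. Mean path length.** If $\mathbf E_\pi=(\mathbf j_\pi,\rho_\pi)$ and $\mathbf j_\pi=v_\pi\rho_\pi$, set
$$\mathcal L(P,Q)=\|\mathbf j_\pi\|=\int|v_\pi|\,d\rho_\pi .$$
This is the mean of $\int_0^L|x'(z)|\,dz$ over the field lines $x'=v_\pi(x,z)$. For non-smooth fields, the lines are understood through the superposition principle for continuity equations (Ambrosio and Crippa, 2014). Rescaling $z$ does not change $\mathcal L$.

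The best guarantee that a scheme can offer is
$$\Lambda(D,B,\delta)=\inf_{\text{schemes}}\ \sup\big\{\mathcal L(P,Q):\ P,Q\text{ on }\mathbb B,\ W_1(P,Q)\le\delta\big\}.$$
Since $\mathcal L\ge W_1$, we have $\Lambda\ge\delta$ for $\delta\le1$. Thin strings with the exact OT plan would attain $\delta$.

### 3.3 Main theorems

Throughout, $0<\delta\le1$ and
$$r=B^{-1/D},\qquad s=\sqrt D\,\delta .$$

**Theorem 3.1 (Optimal order).** *There are universal constants $c,C>0$ such that, for $D\ge3$ and $\log B\le2^D$,*
$$c\Big(\delta+s\log\big(1+\tfrac rs\big)\Big)\le\Lambda(D,B,\delta)\le C\Big(\delta+s\log\big(1+\tfrac rs\big)\Big).$$
*For $D\ge3$ and arbitrary $B$, the upper bound still holds, and the lower bound holds with $r$ replaced by $r_*=(B\log(4B/\delta))^{-1/D}$.*

**Theorem 3.2 (Constants in high dimension).** *Let $D\to\infty$, with $B$ and $\delta$ depending on $D$.*

*(a) Coulomb regime. If $\log B\le2^D$ and $r/s\to\infty$, then*
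$$\Lambda=\big(\sqrt{2/\pi}+o(1)\big)\,s\log(r/s).$$

*(b) String regime. If $\delta\to0$, $s\to\infty$ and $r\to r_0\in(0,1]$, then*
$$\sqrt{2-2\sqrt{1-r_0^2}}\ \le\ \liminf\Lambda\ \le\ \limsup\Lambda\ \le\ \sqrt2\,r_0 .$$

*(c) Subexponential batches. If $\delta\to0$, $s\to\infty$ and $\log B=o(D)$, then $\Lambda\to\sqrt2$. Thin strings with the independent plan attain this limit. The lower bound already holds for finitely supported $P,Q$ with $W_\infty(P,Q)\le\delta$.*

In part (c), no point needs to move farther than $\delta\to0$. Nevertheless, every scheme has an instance on which the samples travel a mean distance of at least $\sqrt2-o(1)$.

By Jensen's inequality, the mean length of the lines in $\mathbb R^{D+1}$ is at least $\sqrt{L^2+\mathcal L^2}$. The kinetic energy $\int|v_\pi|^2d\rho_\pi$ is at least $\mathcal L^2/L$. The lower bounds thus apply to these quantities too.

### 3.4 Realization of the field

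Fix a width $w\in(0,1]$ and put $\sigma=w/\sqrt D$. Let $\xi,\xi'$ be standard Gaussian vectors, and let $T$ have a smooth density $\vartheta$ supported in $(L/4,L/2)$. Take all three independent.

Let $\Gamma$ be the piecewise linear path through $a,\ a+\sigma\xi,\ b+\sigma\xi,\ b$ at times $0,\frac13,\frac23,1$, constant outside $[0,1]$. For $0<\nu<L/4$ define
$$X(z)=\Gamma\Big(\frac{z-T}\nu\Big)+\nu\sin\Big(\frac{\pi z}L\Big)\xi',\qquad \rho_z=\mathbb E\,[X(z)],\qquad \mathbf j_z=\mathbb E\big(X'(z)\,[X(z)]\big).$$
This is a forward-only pair field. It is smooth and has $\rho>0$ between the plates.

The random height $T$ makes the outflow from quarks and the inflow to antiquarks occur at the same heights, where they can cancel. The limiting density is a mixture of the two endpoints, as in Moser (1965).

Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$. The first and second legs of $\Gamma$ carry the mean flows
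$$C_a(x)=\int_0^\sigma\frac{x-a}t\,\varphi_t(x-a)\,dt,\qquad S_{a,b}(x)=(b-a)\int_0^1\varphi_\sigma\big(x-a-t(b-a)\big)\,dt,$$
and the third carries $-C_b$. The field $C_a$ is the $D$-dimensional Coulomb field of $a$, multiplied by the screening factor $\Pr(\sigma|\xi|>|x-a|)$. The field $S_{a,b}$ is a string.

### 3.5 Realization of the plan

Let $K_w$ be the uniform density on the ball of radius $w$ about the origin.

**Algorithm 1 (Smoothed minibatch OT).**

1. Form $\hat p=\hat P*K_w$ and $\hat q=\hat Q*K_w$.
2. Draw $(y,y')$ from a $W_1$-optimal coupling of $\hat p$ and $\hat q$ that leaves $\min(\hat p,\hat q)$ in place.
3. Choose $a$ uniformly among the batch quarks within distance $w$ of $y$. Independently, choose $b$ uniformly among the batch antiquarks within distance $w$ of $y'$.

By Bayes' formula, the law $\hat\pi$ of $(a,b)$ couples $\hat P$ and $\hat Q$.

**Theorem 3.3 (Properties of the realization).** *Let $D\ge3$, let $P,Q$ be distributions on $\mathbb B$ with $W_1(P,Q)\le\delta$, and put $\kappa_D=\sqrt{2/\pi}+\sqrt{2/D}$. Up to an error $O(\nu)$ that is uniform in $P,Q$, the field of §3.4 satisfies:*

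- *with $w=1$ and the independent plan, $\ \mathcal L\le\kappa_D\,s\log_+(1/s)+5s$;*
- *with Algorithm 1, $\ \mathcal L\le\kappa_D\,s\log_+(w/s)+9s+48\,w\,(2r/w)^{D/2}$.*

## 4 Illustrations

**Where the Gaussian string can be improved.** Let $P=Q=\frac12([e]+[-e])$ with $|e|=1$, and use the independent plan. For a Gaussian string, $\rho_{L/2}$ is the law of $Z+W$. Here $W$ is Gaussian, and $Z$ is independent of $W$ and equals $0,e,-e$ with probabilities $\frac12,\frac14,\frac14$.

Let $f$ be the distance to $\{e,-e\}$. Since $f(W)+f(W\pm e)\ge1$, we get $\int f\,d\rho_{L/2}\ge\frac12$. Each line travels at least $f(x(L/2))$ in each half of the slab. Hence $\mathcal L\ge1$ for every width profile $\sigma(z)$.

In contrast, letting $\delta\to0$ in Theorem 3.3 shows that the field of §3.4 with the same plan has $\mathcal L=O(\nu)$ whenever $P=Q$.

**Where no scheme can be improved.** Take a batch size polynomial in $D$, and $\delta=D^{-\alpha}$. For $\alpha>\frac12$, Theorem 3.1 gives $\Lambda\to0$. For $0<\alpha<\frac12$, Theorem 3.2 gives $\Lambda\to\sqrt2$. The worst-case benefit of cancellation therefore disappears at the exponent $\frac12$.

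## 5 Discussion

For worst-case path length, the results locate the limit of forward-only IFM. When $\sqrt D\delta\ge B^{-1/D}$, thin strings with minibatch OT already have the optimal order in the range of Theorem 3.1. For closer distributions, Coulomb ends reduce the length to order $s\log(1+r/s)$, and no further improvement in order is possible.

The results have the following limitations.

- They concern the exact field (1), rather than a trained network.
- Both distributions are chosen adversarially, so no lower bound is claimed for a fixed Gaussian source.
- The field of §3.4 has short lines but may have steep slopes. We do not claim that it is easy to integrate.
- For fixed $D$ and $B\to\infty$, a gap remains between the scales $r_*$ and $r$. The constants in Theorem 3.2(b) also differ when $r_0<1$.

## Appendix A. Lower bounds

We first bound the cancellation between two single-charge flows (A.1). A polynomial extrapolation (A.2) transfers this bound to arbitrary schemes (A.3). Two arrangements of dipoles then give the theorems (A.4).

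### A.1 Flows from nearby charges cannot cancel

Let $\Sigma$ be a sphere of radius $R\ge\delta$ in a $k$-dimensional affine subspace of $\mathbb R^D$, with $k\ge3$. Let $\mu$ be its uniform probability measure. Let $\gamma$ be $\mu\otimes\mu$ conditioned on $|a-b|\le\delta$. It is symmetric and has marginals $\mu$.

We use one consequence of the rearrangement inequality of Baernstein and Taylor (1976): *among sets $A\subset\Sigma$ of a given measure, spherical caps maximize $\gamma(A\times A)$.*

The polar angle under $\mu$ has density proportional to $\sin^{k-2}\theta$. Comparing it with $\sin^{k-2}\theta\cos\theta$ on $[0,\pi/2]$ gives
$$\mu(\text{cap of angular radius }\theta_0)\le\tfrac12\sin^{k-1}\theta_0,\qquad\theta_0\le\pi/2.\tag{2}$$

**Lemma A.1 (Dipole inequality).** *Let $0<\ell<R$, and let $\Omega$ be the open $\ell$-neighbourhood of $\Sigma$ in $\mathbb R^D$. Let $(V_a)_{a\in\Sigma}$ be a bounded measurable family of vector measures on $\Omega$, with $\operatorname{div}V_a=[a]$ in $\Omega$. Then*
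$$\mathbb E_\gamma\|V_a-V_b\|\ \ge\ \Psi:=\frac{1-\chi}{1+\chi}\ \mathbb E\min\Big\{2\ell,\ \sqrt{1-\ell^2/R^2}\;\frac{|a-b|}{|\zeta|}\Big\}.$$
*Here $\chi=\frac12(\ell/R)^{k-3}$, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$, independent of $(a,b)\sim\gamma$.*

*Proof.* Steps 1 and 2 derive a nonlocal $L^1$ Hardy inequality from isoperimetry. See Frank and Seiringer (2008) for Euclidean inequalities of this type. Put the centre of $\Sigma$ at the origin.

*Step 1: caps.* Fix a unit vector $e$ in the span of $\Sigma$. Let $\theta$ be the angle between $e$ and $a$, and $\alpha$ the angle between $a$ and $b$. Given $a$,
$$e\cdot(a-b)=R\big(\cos\theta\,(1-\cos\alpha)-\zeta\sin\theta\sin\alpha\big),$$
with $\zeta$ independent of $\alpha$. So for $\theta\le\pi/2$,
$$\beta(\theta):=\mathbb E\big(\operatorname{sign}(e\cdot(a-b))\mid a\big)=\Pr\big(|\zeta|<\tan(\alpha/2)\cot\theta\big).$$
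This function is nonnegative and nonincreasing.

For $v\le\frac12$, let $I(v)$ be the integral of $\beta\,d\mu$ over the cap about $e$ of measure $v$. Then $I$ is concave. The indicator $f$ of that cap satisfies
$$|f(a)-f(b)|=(f(a)-f(b))\operatorname{sign}(e\cdot(a-b)),$$
so $\mathbb E|f(a)-f(b)|=2I(v)$. By rearrangement,
$$\mathbb E|1_A(a)-1_A(b)|\ge2I(\mu(A))\quad\text{whenever }\mu(A)\le\tfrac12 .\tag{3}$$

*Step 2: a weighted inequality.* Let $\theta_0=\arcsin(\ell/R)$ and $v_0=\mu(\theta\le\theta_0)$. We claim that
$$I(v_0)\le2\chi\,I(\tfrac12).$$
For $k=3$ this is trivial. For $k\ge4$, the density of $|\zeta|$ is proportional to $(1-t^2)^{(k-4)/2}$, so its distribution function is concave. Hence $\beta(\theta)\tan\theta$ is nondecreasing, and
$$\frac{I(v_0)}{I(1/2)}\le\frac{\int_0^{\theta_0}\cot\theta\,\sin^{k-2}\theta\,d\theta}{\int_0^{\pi/2}\cot\theta\,\sin^{k-2}\theta\,d\theta}=\sin^{k-2}\theta_0\le2\chi .$$

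Now let $0\le\psi(a)\le\beta(\theta)1_{\{\theta\le\theta_0\}}$, and let $a'\sim\mu$ be independent of $a$. If $v=\mu(A)\le\frac12$, then
$$\mathbb E\,\psi(a)|1_A(a)-1_A(a')|\le\int_A\psi\,d\mu+v\int\psi\,d\mu\le I(v)+vI(v_0)\le(1+\chi)I(v).$$
The last step uses $I(v)\ge2vI(\frac12)$. Together with (3), this proves
$$2\,\mathbb E\,\psi(a)|f(a)-f(a')|\le(1+\chi)\,\mathbb E|f(a)-f(b)|\tag{4}$$
for $f=1_A$. Taking complements removes the restriction on $\mu(A)$. Integrating over level sets gives (4) for real $f$. Averaging over one-dimensional projections gives it for $f$ with values in $\mathbb R^D$.

*Step 3: flux.* Let $h$ be smooth and compactly supported in $(0,\ell)$, with $0\le h(t)\le\beta(\arcsin(t/R))$. Fix $x\in\mathbb R^D$ and put $\psi(a)=h(|x-a|)$.

If $\psi\not\equiv0$, the projection of $x$ to the span of $\Sigma$ is nonzero. Let $e$ be its direction. Then $|x-a|=t<\ell$ implies $\theta<\pi/2$ and $R\sin\theta\le t$. Thus $\psi$ is admissible in (4).

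Suppose first that the $V_a$ are functions. Apply (4) to $f(a)=V_a(x)$ and integrate over $x$. The function $U_a(x)=\int_{|x-a|}^\infty h$ belongs to $C_c^\infty(\Omega)$, and $|\nabla U_a|=h(|x-a|)$. Therefore
$$\frac{1+\chi}2\,\mathbb E\|V_a-V_b\|\ge-\mathbb E\int\nabla U_a\cdot(V_a-V_{a'})=\mathbb E\big(U_a(a)-U_a(a')\big)\ge(1-v_0)\int_0^\ell h .$$
For measures, extend $V_a$ by zero and mollify. Mollification does not increase the left side, and the second expression converges, so the same bound holds.

By (2), $v_0\le\chi$. Let $h$ increase to $\beta(\arcsin(t/R))$. Since $\tan(\alpha/2)\ge|a-b|/(2R)$,
$$\int_0^\ell\beta\big(\arcsin\tfrac tR\big)dt\ge\int_0^\ell\Pr\Big(t<\frac{|a-b|\sqrt{1-\ell^2/R^2}}{2|\zeta|}\Big)dt .$$
The right side is half of the expectation in $\Psi$. ∎

Two elementary facts will be used to evaluate $\Psi$.

**(F1)** *For $y\in[0,1]$, $\ \gamma(|a-b|\le y\delta)\le y^{2k/3}$.* Indeed, $t=|a-b|$ has density proportional to $t^{k-2}(1-t^2/4R^2)^{(k-3)/2}$ on $[0,\delta]$. Its ratio to $t^{2k/3-1}$ is nondecreasing for $t\le R$.

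**(F2)** The variable $\sqrt k|\zeta|$ has bounded second moment. Its density $f_k(y)\propto(1-y^2/k)^{(k-4)/2}$ is positive and continuous on $[0,1]$, and converges uniformly there to $\sqrt{2/\pi}\,e^{-y^2/2}$ as $k\to\infty$.

### A.2 Extrapolation to zero charge

The next lemma is a form of the polynomial method. Chebyshev polynomials and random weights are used similarly in statistical lower bounds (Wu and Yang, 2019; Niles-Weed and Rigollet, 2022).

**Lemma A.2.** *Let $n,m\ge1$ be integers and let $\varepsilon,\eta\in(0,1]$. There are nodes $t_0,\dots,t_m\in[\varepsilon\eta/(16m^2),\eta]$ and weights $\lambda_j\ge0$, with $1\le Z:=\sum_j\lambda_j\le1+\varepsilon$, that have the following property. If*
$$g(\eta x)=\sum_{l=1}^nc_l\binom nl x^l(1-x)^{n-l},$$
*where the $c_l$ lie in a Banach space and $\|c_l\|\le M$, then*
$$\|g'(0)\|\le\sum_j\lambda_j\frac{\|g(t_j)\|}{t_j}+\tau,\qquad\tau=\frac{6n^2M}\eta\,e^{-m^2/(2n)} .$$
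*If $m\ge n$, one may take $\tau=0$.*

*Proof.* The nodes and weights will not depend on $g$. After applying a norming functional for $g'(0)$, we may therefore assume that $g$ is real.

Put $G(x)=g(\eta x)/(\eta x)$, so that $G(0)=g'(0)$. Since $\binom nl\le n\binom{n-1}{l-1}$, for complex $x$ we have
$$|G(x)|\le A\,(|x|+|1-x|)^{n-1},\qquad A=nM/\eta .$$
Substitute $x=\sin^2(\theta/2)$. Then $G=\sum_{l<n}G_l\cos l\theta$, and
$$|x|+|1-x|=\cosh(\operatorname{Im}\theta)\le e^{(\operatorname{Im}\theta)^2/2}.$$
Shifting the Fourier integral to $\operatorname{Im}\theta=l/n$ gives $|G_l|\le2Ae^{-l^2/(2n)}$. So $G$ is within $\tau/3$ on $[0,1]$ of a polynomial of degree at most $m$. There is no error if $m\ge n$.

Let $x_*=\varepsilon/(16m^2)$. Let $x_0,\dots,x_m$ be the extremal points of the Chebyshev polynomial $T_m$ transplanted to $[x_*,1]$. The Lagrange basis polynomials for these nodes alternate in sign at $0$. Let $\lambda_j$ be their absolute values there. Then
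$$Z=T_m\Big(\frac{1+x_*}{1-x_*}\Big)=\cosh\big(2m\operatorname{artanh}\sqrt{x_*}\big)\le\cosh\sqrt\varepsilon\le1+\varepsilon .$$
Interpolation gives $|G(0)|\le\sum_j\lambda_j|G(x_j)|+(1+Z)\tau/3$. Take $t_j=\eta x_j$. ∎

### A.3 From one dipole to an arbitrary scheme

**Lemma A.3.** *For $\varepsilon\in(0,\frac1{10}]$ there is $C_\varepsilon\ge1$ with the following property. Suppose that $\mathbb B$ contains at least $C_\varepsilon B\log(4B/\delta)$ spheres as in A.1, with the same $k$ and $R\ge\delta$, at mutual distances at least $2\ell$, where $0<\ell<R$. Then*
$$\Lambda\ge(1-5\varepsilon)\Psi .$$
*If there are at least $C_\varepsilon B^2$ such spheres, the same bound holds with the supremum restricted to finitely supported $P,Q$ with $W_\infty(P,Q)\le\delta$.*

*Proof.* Fix a scheme, and let $H$ be its worst-case mean path length.

*Step 1: projection.* Let $J_{a,b}$ be the projection of $\mathbf j_{a,b}$ to $\mathbb R^D$. Then $\operatorname{div}J_{a,b}=[a]-[b]$. For a batch, put $F=\int J_{a,b}\,d\hat\pi$, and let $J(P,Q)=\mathbb EF$. We have
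$$\operatorname{div}F=\hat P-\hat Q,\qquad\|J(P,Q)\|\le\mathcal L(P,Q).$$
The instance $P=Q=[a]$ gives $\|J_{a,a}\|\le H$. The instance $P=[a]$, $Q=(1-\frac\delta2)[a]+\frac\delta2[b]$ has $W_1\le\delta$ and admits only one plan. It gives $\frac\delta2\|J_{a,b}\|\le2H$. Hence
$$\|F\|\le M:=4H/\delta\quad\text{for every batch.}$$

Choose the parameters
$$n=2B,\qquad\eta=\varepsilon^3,\qquad m=\Big\lceil\sqrt{2n\log\big(24n^2/(\delta\varepsilon^4)\big)}\,\Big\rceil,\qquad N=\lceil16m^2/\varepsilon^4\rceil .$$
Then $\tau\le\varepsilon H$ in Lemma A.2, and all its nodes satisfy $t_j\ge1/N$. Also $N+1\le C_\varepsilon B\log(4B/\delta)$ for a suitable $C_\varepsilon$.

*Step 2: instances.* Take spheres $\Sigma_0,\dots,\Sigma_N$. Their open $\ell$-neighbourhoods $\Omega_i$ are disjoint. Fix $o\in\Sigma_0$, and draw independent dipoles $(a_i,b_i)\sim\gamma$ on $\Sigma_i$ for $1\le i\le N$. For weights $p_i\ge0$ with $\sum_ip_i\le1$, set
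$$P=\sum_ip_i[a_i]+\Big(1-\sum_ip_i\Big)[o],\qquad Q=\sum_ip_i[b_i]+\Big(1-\sum_ip_i\Big)[o].$$
Then $W_\infty(P,Q)\le\delta$. Let $H_i(p)$ be the norm of the restriction of $J(P,Q)$ to $\Omega_i$, averaged over the dipoles. By disjointness,
$$\sum_iH_i(p)\le H.\tag{5}$$

*Step 3: varying one weight.* Fix $i$, the dipoles, and the other weights $p_{-i}$. Assume that those weights sum to at most $1-\eta$. For $p_i=t\in[0,\eta]$, let $J(t)$ be the resulting flow. Let $J^*(t)$ be the flow after exchanging $a_i$ and $b_i$. Define
$$g(t)=\tfrac12\big(J(t)-J^*(t)\big)\big|_{\Omega_i}.$$

Each of the $n$ batch points can be drawn from its law at $t=\eta$ with probability $t/\eta$, and from its law at $t=0$ otherwise. Condition on the number $l$ of draws of the first kind. This puts $g$ in the form required by Lemma A.2. The term $l=0$ vanishes, since it does not involve dipole $i$.

For $a\in\Sigma_i$, let $F^+_a$ be the sum, over the $B$ quark positions in the batch, of the mean of $F$ when that position holds $a$. All other points are drawn from their laws at $t=0$. Define $F^-_a$ in the same way using the antiquark positions. The product rule gives
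$$g'(0)=V_{a_i}-V_{b_i},\qquad V_a=\tfrac12\big(F_a^+-F_a^-\big)\big|_{\Omega_i},$$
because the terms that come from decreasing the weight of $o$ cancel.

All other atoms lie outside $\Omega_i$. Hence $\operatorname{div}F_a^\pm=\pm[a]$ and $\operatorname{div}V_a=[a]$ in $\Omega_i$. The family $V$ does not depend on $(a_i,b_i)$, so Lemma A.1 gives $\mathbb E\|g'(0)\|\ge\Psi$.

By the symmetry of $\gamma$, $\mathbb E\|g(t)\|\le H_i(t,p_{-i})$. Lemma A.2 now yields
$$\sum_j\lambda_j\frac{H_i(t_j,p_{-i})}{t_j}\ge(\Psi-\varepsilon H)_+ .\tag{6}$$

*Step 4: random weights.* Let $c=(1-2\varepsilon)/Z$. Choose the $p_i$ independently, with
$$\Pr(p_i=t_j)=\frac{c\lambda_j}{Nt_j},$$
and $p_i=0$ otherwise. These probabilities sum to at most $1$, since $Nt_j\ge1$.

The total weight has mean $1-2\varepsilon$ and variance at most $\eta=\varepsilon^3$. By Chebyshev's inequality, the event $A_i=\{\sum_{l\ne i}p_l\le1-\eta\}$ has probability at least $1-\varepsilon$. It is independent of $p_i$ and implies $\sum_lp_l\le1$. By (5) and (6),
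$$H\ge\sum_i\mathbb E\big(1_{A_i}H_i(p)\big)\ge(1-\varepsilon)\,c\,(\Psi-\varepsilon H)_+\ge(1-4\varepsilon)\Psi-\varepsilon H .$$
Thus $H\ge(1-5\varepsilon)\Psi$.

For the last assertion, let $H$ be the restricted supremum and take $m=n$. Then $\tau=0$, so the bound $M=4H/\delta$ is not needed. Only the instances of Step 2 are used, and $N+1\le C_\varepsilon B^2$. ∎

### A.4 Proof of the lower bounds

**Theorems 3.1 and 3.2(a).** Take $k=D$, $R=r_*/(8C_\varepsilon)$ and $\ell=\varepsilon R$. By volume comparison, a maximal $4R$-separated subset of $\frac12\mathbb B$ has at least
$$(8R)^{-D}\ge C_\varepsilon B\log(4B/\delta)$$
points. The spheres of radius $R$ about these points lie in $\mathbb B$, at mutual distances at least $2R$.

Suppose that $\delta\le R$. In the expectation defining $\Psi$, keep only the event where $|a-b|\ge(1-\varepsilon)\delta$ and $\sqrt D|\zeta|\le\varepsilon$. With $s'=(1-\varepsilon)^2s$,
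$$\int_0^\varepsilon\min\Big(2\ell,\frac{s'}y\Big)dy\ge\int_0^\varepsilon\frac{2\ell s'}{2\ell y+s'}\,dy\ge s'\log\Big(1+\frac{2\varepsilon\ell}s\Big).$$
Lemma A.3 and (F1) therefore give
$$\Lambda\ge(1-7\varepsilon)\,A_{D,\varepsilon}\;s\log\Big(1+\frac{\varepsilon^2}{4C_\varepsilon}\cdot\frac{r_*}s\Big),\tag{7}$$
where
$$A_{D,\varepsilon}=\frac{1-\chi}{1+\chi}\Big(1-(1-\varepsilon)^{2D/3}\Big)\min_{[0,\varepsilon]}f_D,\qquad\chi=\tfrac12\varepsilon^{D-3}.$$
By (F2), $A_{D,\varepsilon}$ is positive for every $D\ge3$ and tends to $\sqrt{2/\pi}\,e^{-\varepsilon^2/2}$ as $D\to\infty$.

If instead $\delta>R$, then $s\log(1+r_*/s)\le r_*\le8C_\varepsilon\delta$. Take $\varepsilon=\frac1{10}$ and recall that $\Lambda\ge\delta$. In both cases we obtain the lower bound of Theorem 3.1 with $r_*$ in place of $r$.

Now assume $\log B\le2^D$, and put $u=r/s$. Since $1/\delta=u\sqrt DB^{1/D}$,
$$\log(4B/\delta)\le3\cdot2^D\big(1+\log(1+u)\big),\qquad\text{so}\qquad\frac{r_*}s\ge\frac u{3+3\log(1+u)} .$$
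Hence $\log(1+r_*/s)\ge c\log(1+u)$ for a universal $c>0$. This completes the lower bound of Theorem 3.1.

If $u\to\infty$, then eventually $\delta\le R$, and the logarithm in (7) is at least $(1-o(1))\log u$. Letting $D\to\infty$ and then $\varepsilon\to0$ gives the lower bound of Theorem 3.2(a).

**Theorem 3.2(b) and (c).** Fix $c\in(\sqrt{1-r_0^2},1)$ and $\varepsilon\le\frac1{10}$ with $c+2\varepsilon<1$. Let $k=\lceil D/s\rceil$. Then $k=o(D)$ and $k\delta^2\ge s\to\infty$. We use the unit spheres of $k$-dimensional linear subspaces, so $R=1$.

Each such sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$. Consider a fixed sphere and a uniformly rotated one. By (2) in dimension $D$, they contain points with inner product above $c+2\varepsilon$ with probability at most
$$q=(3/\varepsilon)^{2k}(1-c^2)^{(D-1)/2}.$$
A greedy choice therefore gives at least $1/q$ spheres at mutual distances at least
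$$2\ell:=\sqrt{2-2c-4\varepsilon}.$$
We have $q^{1/D}\to\sqrt{1-c^2}<r_0$, whereas $(C_\varepsilon B\log(4B/\delta))^{-1/D}\to r_0$. So Lemma A.3 applies for large $D$.

Here $\ell<1/\sqrt2$, so $\chi\to0$. By (F1) and (F2), $|a-b|/|\zeta|\to\infty$ in probability. Thus $\Psi\to2\ell$. Letting $\varepsilon\to0$ and $c\downarrow\sqrt{1-r_0^2}$ proves the lower bound in (b).

If $\log B=o(D)$, then $r_0=1$ and eventually $1/q\ge C_\varepsilon B^2$. The last assertion of Lemma A.3 gives the lower bound in (c). ∎

## Appendix B. Upper bounds

### B.1 Sampling error after smoothing

The following estimate is a standard multiscale argument in the style of Dudley (1969). We include it to keep the constants independent of $D$.

**Lemma B.1.** *Let $D\ge3$ and $0<w\le1$. Put $p=P*K_w$, $\hat p=\hat P*K_w$ and $e_w=(2r/w)^{D/2}$. Then*
$$\mathbb E\|\hat p-p\|\le e_w,\qquad\mathbb E\,W_1(\hat p,p)\le21\,w\,e_w .$$

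*Proof.* The variance of $\hat p(y)$ is at most $p(y)/(B\operatorname{vol}(w\mathbb B))$. Integrating its square root over $2\mathbb B$ and applying Cauchy–Schwarz gives the first bound.

Let $\mu_0=\hat p-p$ and $\mu_i=\mu_{i-1}*K_{2^iw}$ for $1\le i\le i_0$, where $2^{i_0}w\in(\frac12,1]$. Convolutions commute and contract the norm, so the first bound gives $\mathbb E\|\mu_i\|\le2^{-iD/2}e_w$.

Let $f$ be 1-Lipschitz with $f(0)=0$. For $i<i_0$,
$$\int f\,d(\mu_i-\mu_{i+1})\le2^{i+1}w\|\mu_i\|.$$
Since $\mu_{i_0}$ is supported in $3\mathbb B$, we also have $\int f\,d\mu_{i_0}\le6\cdot2^{i_0}w\|\mu_{i_0}\|$. Summing,
$$\mathbb EW_1(\hat p,p)\le6we_w\sum_{i\ge0}2^{-i/2}\le21we_w.\qquad∎$$

### B.2 Proof of Theorem 3.3

*Step 1: removing the height.* The term $\nu\sin(\pi z/L)\xi'$ of $X$ contributes a current of norm at most $2\nu\sqrt D$. At height $z$, the rest of $\mathbf j_{a,b}$ is the measure
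$$\mathbb E\int_0^1\Gamma'(t)\,[\Gamma(t)]\,\vartheta(z-\nu t)\,dt,$$
convolved with a Gaussian that does not depend on $(a,b)$. Replacing $\vartheta(z-\nu t)$ by $\vartheta(z)$ changes the current by at most $\nu\|\vartheta'\|(2+2w)$ in norm. Therefore, for every plan,
$$\mathcal L\le\Big\|\int C_a\,d(P-Q)(a)\Big\|+\|S_\pi\|+O(\nu),\qquad S_\pi=\int S_{a,b}\,d\pi .\tag{8}$$

*Step 2: the Coulomb ends.* The field $\frac xt\varphi_t(x)$ has norm $\mathbb E|\xi|\le\sqrt D$. Its derivative in any unit direction has norm
$$\frac1t\,\mathbb E|e_1-\xi_1\xi|\le\frac1t\Big(\mathbb E|1-\xi_1^2|+\sqrt D\,\mathbb E|\xi_1|\Big)\le\frac{\kappa_D\sqrt D}t .$$
Use the first estimate for $t\le\delta$. For $t>\delta$, use the second together with an optimal coupling of $P$ and $Q$. This gives
$$\Big\|\int C_a\,d(P-Q)(a)\Big\|\le2s+\kappa_D\,s\log_+(w/s).\tag{9}$$

*Step 3: the independent plan.* From the definition of the string,
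$$S_{b,a}=-S_{a,b},\qquad\|S_{a,b}\|=|a-b|,\qquad\|S_{a,b}-S_{a,b'}\|\le|b-b'|\Big(1+\frac{|a-b|}\sigma\Big).\tag{10}$$
In particular $S_{P\otimes P}=0$. For $w=1$ it follows that $\|S_{P\otimes Q}\|\le\delta(1+2\sqrt D)\le3s$. With (8) and (9), this proves the first claim.

*Step 4: the moving mass in Algorithm 1.* Write $K_a(y)=K_w(y-a)$ and $q=Q*K_w$. The volumes $\omega_D$ of the unit balls satisfy $2\omega_{D-1}/\omega_D\le\sqrt{2(D+1)/\pi}\le\sqrt D$. Hence
$$\|K_b-K_{b'}\|\le\sqrt D\,|b-b'|/w,\qquad\|p-q\|\le s/w .\tag{11}$$

The part of $\hat\pi$ with $y\ne y'$ has mass $\frac12\|\hat p-\hat q\|$. On it, $|a-b|\le|y-y'|+2w$. By Lemma B.1, its contribution to $\|S_\pi\|$ is at most
$$\mathbb EW_1(\hat p,\hat q)+w\,\mathbb E\|\hat p-\hat q\|\le(\delta+42we_w)+(s+2we_w)\le2s+44we_w .$$

*Step 5: the resting mass.* Put $\hat h=\max(\hat p,\hat q)$ and $h=\max(p,q)$, with the convention $0/0=0$. The part of $\hat\pi$ with $y=y'$ is
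$$\hat P(da)\,\hat Q(db)\int\frac{K_a(y)K_b(y)}{\hat h(y)}\,dy .$$
Replacing $\hat h$ by $h$ changes this measure, in norm, by at most
$$\int\min(\hat p,\hat q)\frac{|\hat h-h|}h\le\int\frac{\hat q\,|\hat p-p|+\hat p\,|\hat q-q|}h .$$
Since $\hat p$ and $\hat q$ are independent, the mean of the right side is at most $2e_w$. All strings involved have length at most $2w$, so the replacement costs at most $4we_w$.

After the replacement, the mean field is
$$\iiint\frac{K_a(y)}{h(y)}\,K_b(y)\,S_{a,b}\;P(da)\,Q(db)\,dy .\tag{12}$$
By antisymmetry, (12) vanishes if $Q$ is replaced by $P$ while $h$ is kept fixed. Couple $b\sim Q$ and $b'\sim P$ optimally. At points $y$ where $K_a(y)>0$, (10) gives
$$\|K_b(y)S_{a,b}-K_{b'}(y)S_{a,b'}\|\le2w\,|K_b(y)-K_{b'}(y)|+K_b(y)\,|b-b'|\,(1+2\sqrt D).$$
Also $\int K_a(y)P(da)\le h(y)$. By (11), the norm of (12) is at most $2s+\delta(1+2\sqrt D)\le5s$.

Altogether $\|S_\pi\|\le7s+48we_w$. With (8) and (9), this proves the second claim. ∎

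### B.3 Proof of the upper bounds in Theorems 3.1 and 3.2

**The case $u=r/s\ge1$.** Put $w=2r\,u^{2/(D-2)}$. Then $we_w=2s$ and $w/s=2u^{D/(D-2)}$.

If $w\le1$, use Algorithm 1. Otherwise use the independent plan with width $1$, and note that $\log_+(1/s)\le\log(w/s)$. In both cases, letting $\nu\to0$ in Theorem 3.3 gives
$$\Lambda\le\frac D{D-2}\,\kappa_D\,s\log u+107s .$$
This proves the upper bound of Theorem 3.2(a), and that of Theorem 3.1 for $u\ge1$.

**The case $u<1$.** Use thin strings and minibatch OT for the cost $|a-b|$. Then $\mathcal L\le\mathbb EW_1(\hat P,\hat Q)$. If $2r\le1$, Lemma B.1 with $w=2r$ gives
$$\mathbb EW_1(\hat P,\hat Q)\le2w+\delta+42we_w=\delta+88r .$$
If $2r>1$, the same bound holds because $W_1\le2$. Since $r\log2\le s\log(1+u)$ for $u<1$, Theorem 3.1 follows.

**The string regime.** For independent $a,a'\sim P$ we have $\mathbb E|a-a'|^2\le2$. Thin strings with the independent plan therefore give $\mathcal L\le\sqrt2+\delta$. This proves the upper bound in (c), and in (b) for $r_0=1$.

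For $r_0<1$, fix $w\in(r_0,1)$. By Rogers (1963), $\mathbb B$ can be covered by $N'=e^{o(D)}w^{-D}$ balls of radius $w$. Thus $N'/B\to0$. Partition $\mathbb B$ into $N'$ cells, each contained in one of these balls.

Couple the batch from $Q$ with a batch $\hat P'$ from $P$, independent of $\hat P$, at mean cost at most $\delta$. Within each cell, match the points of $\hat P$ and $\hat P'$ in order of their indices. Given the cell labels, two matched points are independent and identically distributed in a ball of radius $w$. Their mean distance is therefore at most $\sqrt2w$.

The mean unmatched mass is at most
$$\frac12\sum_{\text{cells }A}\sqrt{2P(A)/B}\le\sqrt{N'/B}.$$
So thin strings with minibatch OT satisfy
$$\mathcal L\le\mathbb EW_1(\hat P,\hat Q)\le\delta+\sqrt2\,w+2\sqrt{N'/B}.$$
Let $D\to\infty$ and then $w\downarrow r_0$. ∎
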